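\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\vec{\mathbf{1}}}
\def\sse{\subseteq}
\def\Pr{\qopname\relax n{\mathbf{Pr}}}
\def\Ex{\qopname\relax n{\mathbf{E}}}

\title{Submodular Functions: Distributions, Randomness, and Rounds\\
\vspace{0.1in}
\large Greedy is the Optimal Deterministic Parallel Algorithm for Small Cardinalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
Two families of distributions carry much of the algorithmic theory of
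submodular functions. Chain distributions define the Lov\'asz extension
and serve minimization. Independent distributions define the multilinear
extension and serve maximization. Dughmi's survey \cite{survey} stresses
that both are \emph{oblivious}: they depend on the prescribed marginals,
but not on the function. They differ, however, in size. A chain
distribution on $n$ elements is supported on at most $n+1$ sets and can
be written down, whereas an independent distribution has to be sampled.
This is how randomness enters submodular maximization, and it is natural
to ask whether it has to.

For sequential algorithms, the randomness has repeatedly turned out to be
removable \cite{bf16,bf24,bf25,clsz}. The situation is different for
parallel algorithms, which submit their value queries in a few
\emph{rounds}. Consider maximizing a monotone submodular function over
sets of size at most $k$. The greedy algorithm attains ratio $1-1/e$ in
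$k$ rounds. Ratio $1-1/e-\epsilon$ is attainable in
$O_\epsilon(\log n)$ rounds \cite{brs,cq,en,fmz}, but all of these
algorithms sample. In this paper we show that randomness is provably
needed, both to define an oblivious extension fit for maximization and to
beat the greedy algorithm in parallel.

\paragraph{Contributions}
Our main result determines the exact power of deterministic parallel
algorithms when $k=o(\log n/\log\log n)$, and in particular for every
fixed $k$.
\begin{itemize}
\item A deterministic algorithm with $r$ rounds of $n^p$ queries has
  approximation ratio at most
  \[ 1-\left(1-\frac pk\right)^r+o(1). \]
  For integer $p$ and $rp\le k$, this ratio is attained by the greedy
  algorithm that adds the best $p$ elements in each round. Greedy is
  therefore optimal round for round (Theorem \ref{thm:main}). The bound
  holds on instances where almost every set of size $k$ is optimal.

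\item Randomized algorithms are quadratically faster. For any fixed $p>1$
  and any constant ratio below $1-1/e$, the number of rounds needed is
  $\Theta(k)$ without randomness and $\Theta(\sqrt k)$ with it (Theorem
  \ref{thm:separation}). For welfare maximization with identical players,
  a random allocation attains $1-1/e$ with no queries at all, yet a
  deterministic algorithm needs $\Omega(\log n/\log\log n)$ rounds for
  any constant ratio (Theorem \ref{thm:welfare}).

\item Maximization has no analogue of the chain distribution. An
  oblivious extension within a constant factor of the concave closure
  needs support $n^{\Omega(\log n/\log\log n)}$. With polynomial support
  it loses a factor of $\Omega((\log n/\log\log n)^{1/3})$ (Corollary
  \ref{cor:support}).
\end{itemize}
The lower bounds for deterministic algorithms and for oblivious extensions
come from one construction, which turns Kolmogorov complexity into an
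exactly submodular function. The restriction on $k$ is a real limitation:
we do not decide whether a deterministic polynomial-query algorithm can
reach a constant ratio in polylogarithmically many rounds for every $k$.

\paragraph{Earlier work}
Balkanski and Singer \cite{bs} introduced the round model for this problem.
They proved that $\Omega(\log n/\log\log n)$ rounds are needed for a
constant ratio, using a large $k$, and Li, Liu and Vondr\'ak \cite{llv}
proved stronger bounds for ratios very close to $1-1/e$. These arguments
hide a random structure and apply to randomized algorithms as well. By
Theorem \ref{thm:randomized}, no such argument can give more than
$O(\sqrt k)$ rounds at constant accuracy once $p>1$. To our knowledge, no
separation between deterministic and randomized round complexity was known
for this problem. Karp, Upfal and Wigderson \cite{kuw} obtained one for
search in general independence systems, whose rank functions need not be
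submodular.

On the side of distributions, Dughmi, Kalayci and Patel \cite{dkp} showed
that particular pairwise independent distributions are poor for linear
matroids. Balcan and Harvey \cite{bh} built matroids in which the members
of a family of sets have low rank, provided that the family is a good
expander. Our construction handles every small family. Chekuri, Ueltzen and
Vondr\'ak \cite{cuv} studied universal families for unconstrained
maximization. Adamczyk, Ueltzen and Vondr\'ak \cite{auv} then found
oblivious distributions of polynomial support that can stand in for the
uniformly random set, whose marginals are all $1/2$. Corollary
\ref{cor:support} shows that this cannot be extended to all marginals.

\section{Preliminaries}
\subsection{Submodular Functions and Their Extensions}
The ground set is $X=\set{1,\dots,n}$, where $n$ is assumed sufficiently
large. Logarithms are binary. We abbreviate $S\cup\set a$ by $S+a$, and
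write $\Delta_af(S)=f(S+a)-f(S)$.

\begin{definition}
  A function $f:2^X\to\RR$ is \emph{monotone} if $\Delta_af(S)\ge0$ for
  all $a\notin S$. It is \emph{submodular} if
  $\Delta_af(S+b)\le\Delta_af(S)$ for all distinct $a,b\notin S$. A
  \emph{valuation} is a monotone submodular function with
  $f(\emptyset)=0$.
\end{definition}

For $x\in[0,1]^X$, the \emph{concave closure} $f^+(x)$ is the largest
expectation of $f$ under a distribution on $2^X$ with marginals $x$. The
\emph{multilinear extension} $F(x)$ is the expectation under the
independent distribution with those marginals.

\begin{fact}(\cite{ccpv})\label{fact:gap}
  Every valuation satisfies $F(x)\ge(1-1/e)f^+(x)$ for all $x\in[0,1]^X$.
\end{fact}

\subsection{Rounds and the Greedy Algorithm}
An \emph{$(r,q)$-algorithm} works in $r$ rounds. In each round it submits
at most $q$ sets and learns their values, and after the last round it
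outputs a solution. Its computation is unrestricted and may be
non-uniform. It has \emph{ratio} $\alpha\le1$ if, on every valuation, the
expected value of its output is at least $\alpha$ times the optimum
$OPT$. Unless we say otherwise, the problem is
$\max\set{f(S):|S|\le k}$.

The \emph{$p$-step greedy algorithm} starts with $S=\emptyset$. In each
round it queries $S\cup P$ for all sets $P$ of size $p$, and moves to the
best of them. By submodularity, a random $p$-subset of an optimal $k$-set
closes at least a $p/k$ fraction of the gap $OPT-f(S)$ in expectation.
This gives the following classical guarantee.

\begin{fact}(\cite{nwf})\label{fact:greedy}
  For positive integers $p,r$ with $rp\le k$, the $p$-step greedy
  algorithm is a deterministic $(r,n^p)$-algorithm with ratio
  $1-(1-p/k)^r$.
\end{fact}

\subsection{Kolmogorov Complexity}
Fix an optimal universal machine. For binary strings $u$ and $z$, the
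\emph{complexity} $C(u\mid z)$ is the length of a shortest program that
prints $u$ when given $z$. We use only the following standard properties,
for which we refer to \cite{suv}. It is important that none of the
constants depends on $z$.

\begin{fact}\label{fact:kolmogorov}
  \begin{enumerate}
  \item[(a)] For every $z$ and every integer $N\ge0$, fewer than $2^N$
    strings $u$ have $C(u\mid z)<N$.
  \item[(b)] For every partial computable $\Phi$ there is a constant
    $c_\Phi$ such that, whenever the terms are defined,
    \begin{align*}
      C(\Phi(w,z)\mid z)&\le |w|+c_\Phi,\\
      C(\Phi(w,u)\mid z)&\le C(u\mid z)+2|w|+c_\Phi,\\
      C(u\mid z)&\le C(u\mid\Phi(w,z))+2|w|+c_\Phi.
    \end{align*}
  \item[(c)] (Kolmogorov--Levin chain rule.) For all $u,v,z$,
    \[ C(u,v\mid z)=C(u\mid z)+C(v\mid u,z)\pm O(\log(|u|+|v|+2)). \]
  \end{enumerate}
\end{fact}

\section{Descriptions and Distributions}\label{sec:descriptions}
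We would like a valuation that is small on a given list of sets, yet large
on a random set. Description length is a natural candidate. A set on a
list of length $n^p$ can be named with $p\log n$ bits, whereas a random set
of size $k$ needs about $k\log n$. Moreover, description length is known to
obey the submodular inequality up to a logarithmic error \cite{hrsv}. In
this section we remove the error. We do so in a way that allows new lists
to arrive over time without disturbing the values assigned to old ones.

\subsection{Nearly Submodular Functions}
\begin{definition}
  Let $h$ be defined on the sets of size at most $m$. We call $h$
  \emph{$\delta$-nearly submodular} if
  \[ \Delta_ah(S)\ge-\delta\qquad\text{and}\qquad
     \Delta_ah(S+b)\le\Delta_ah(S)+\delta \]
  whenever $a,b\notin S$ are distinct and the sets appearing in the
  inequality have size at most $m$.
\end{definition}

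Such a function can be repaired by adding a concave quadratic in $|S|$.
Quadratics of this kind are a familiar source of slack in submodular
inequalities; see for instance \cite{csirmaz}. Here the quadratic has a
second job. It lifts every large set to a common ceiling, so that we never
need to define $h$ on large sets.

\begin{lemma}\label{lem:repair}
  Let $0<\delta\le1/4$ and $m=\lceil\sqrt{2/\delta}\,\rceil$. Let $h\ge0$
  be $\delta$-nearly submodular on the sets of size at most $m$, with
  $h(\emptyset)=0$. Put $\psi(s)=\delta\sum_{i=0}^{s-1}(m-i)$, and define
  the \emph{repair} of $h$ by
  \[ f(S)=\begin{cases}
      \min\set{1,\ h(S)+\psi(|S|)} & \text{if } |S|\le m,\\
      1 & \text{if } |S|>m.
    \end{cases} \]
  Then $f$ is a valuation. Moreover, $\psi(s)\le2\sqrt\delta\,s$ for
  $s\le m$, and $1\le2\sqrt\delta\,s$ for $s>m$.
\end{lemma}
\begin{proof}
  For $0\le s<m$ the increment $\psi(s+1)-\psi(s)=\delta(m-s)$ is at least
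  $\delta$, and it drops by $\delta$ from each $s$ to the next. Hence
  $g(S)=h(S)+\psi(|S|)$ is monotone and submodular on the sets of size at
  most $m$. Since $\psi(m)=\delta m(m+1)/2\ge1$, we have $f(S)=1$ whenever
  $|S|\ge m$. It follows that $f$ is monotone, and clearly
  $f(\emptyset)=0$.

  We must check that $f(S)+f(S+a+b)\le f(S+a)+f(S+b)$. If one of the terms
  on the right equals $1$, this follows from monotonicity and $f\le1$.
  Otherwise $|S|\le m-2$, and the right side equals $g(S+a)+g(S+b)$. The
  inequality then follows from the one for $g$, because $f\le g$.

  Finally, $\psi(s)\le\delta ms$ and
  $\delta m\le\sqrt{2\delta}+\delta\le2\sqrt\delta$. For $s>m$ we have
  $2\sqrt\delta\,s>2\sqrt2$.
\end{proof}

The minimum of submodular functions is not submodular in general. It is
when their marginal values are ordered \cite{lovasz}. We need a version of
this observation in which the error does not grow with the number of
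functions.

\begin{lemma}\label{lem:min}
  Let $g_1,\dots,g_T$ be defined on the sets of size at most $m$, and let
  $\delta\ge0$. Suppose that for all $t\le u$,
  \[ \Delta_ag_t(S)\ge-\delta\qquad\text{and}\qquad
     \Delta_ag_u(S+b)\le\Delta_ag_t(S)+\delta \]
  whenever $a,b\notin S$ are distinct and the terms are defined. Then
  $h=\min_tg_t$ is $\delta$-nearly submodular.
\end{lemma}
\begin{proof}
  Let $h(S+a)=g_t(S+a)$. Then $h(S)\le g_t(S)\le h(S+a)+\delta$, which is
  the first condition. For the second, let also $h(S+b)=g_u(S+b)$. The
  condition is symmetric in $a$ and $b$, so we may assume $t\le u$. Then
  \begin{align*}
    h(S)+h(S+a+b)&\le g_t(S)+g_u(S+a+b)\\
    &=h(S+a)+h(S+b)+\Delta_ag_u(S+b)-\Delta_ag_t(S)\\
    &\le h(S+a)+h(S+b)+\delta.\qedhere
  \end{align*}
\end{proof}

\subsection{Description Length as a Set Function}
Let $\Q_1,\dots,\Q_T$ be finite lists of subsets of $X$, where
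$T\le2\log n$. We think of $\Q_t$ as the queries made in round $t$. We
encode a set by listing its elements in increasing order, and let $z_t$ be
a string encoding $(n,\Q_1,\dots,\Q_t)$. Define
\[ K_t(S)=C(S\mid z_t)\ \text{ for } S\ne\emptyset,\qquad K_t(\emptyset)=0. \]
A listed set is determined by its position, so Fact
\ref{fact:kolmogorov}(b) gives an absolute constant $c\ge 0$ such that
\begin{equation}\label{eq:listed}
  K_t(S)\le\log i+c\qquad\text{if $S$ is the $i$'th set of $\Q_t$.}
\end{equation}
The marginal value of $a$ under $K_t$ is the cost of describing $a$ to
someone who knows $S$ and $z_t$. This cost diminishes as $S$ grows.
Crucially, it also diminishes as $t$ grows.

\begin{lemma}\label{lem:kolmogorov}
  There is an integer $E\ge8$, depending only on $n$, with
  $E=O(\log\log n)$ and the following property. For all $t\le u\le T$,
  \[ \Delta_aK_t(S)\ge-E\qquad\text{and}\qquad
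     \Delta_aK_u(S+b)\le\Delta_aK_t(S)+E \]
  whenever $a,b\notin S$ are distinct and the sets appearing in the
  inequality have size at most $\log n$.
\end{lemma}
\begin{proof}
  The pair $(S,a)$ determines the set $S+a$. Conversely, $S+a$ and the
  position of $a$ in it determine the pair, and this position takes
  $O(\log\log n)$ bits. By Fact \ref{fact:kolmogorov}(b), $K_t(S+a)$ is
  within $O(\log\log n)$ of $C(S,a\mid z_t)$. The encodings of $S$ and $a$
  have length $O(\log^2n)$, and $C(\emptyset\mid z_t)=O(1)$. The chain rule
  therefore gives
  \begin{equation}\label{eq:marginal}
    \Delta_aK_t(S)=C(a\mid S,z_t)\pm O(\log\log n).
  \end{equation}
  This proves the first inequality. Next, $(S,z_t)$ can be computed from
  $(S+b,z_u)$, given the number $t$ and the position of $b$. These take
  $O(\log\log n)$ bits, so Fact \ref{fact:kolmogorov}(b) yields
  \[ C(a\mid S+b,z_u)\le C(a\mid S,z_t)+O(\log\log n). \]
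  Applying \eqref{eq:marginal} to both sides proves the second inequality.
\end{proof}

\subsection{The Hard Valuations}\label{sec:hard}
Fix an integer $1\le k\le\log n$, and put
\[ N=\left\lfloor k\log\frac nk-3\log\log n\right\rfloor,\qquad
   \delta=\frac EN,\qquad m=\left\lceil\sqrt{2/\delta}\,\right\rceil,\qquad
   \eta=\sqrt{\frac{k\log\log n}{\log n}}. \]
The number $N$ is slightly less than the description length of a random
$k$-set:
\begin{equation}\label{eq:N}
  \left(1-\frac{5\log\log n}{\log n}\right)k\log n\ \le\ N\ \le\ k\log n.
\end{equation}
Consequently $\delta\le1/4$ and $\sqrt\delta=O(\eta/k)$. Since $E\ge8$ and
$N\le\log^2n$, we also have $m\le\log n$.

Given \emph{offsets} $0=\sigma_1\le\sigma_2\le\dots\le\sigma_T\le1$, we
define, on the sets of size at most $m$,
\[ g_t(S)=\sigma_t+(1-\sigma_t)\frac{K_t(S)}N
   \qquad\text{and}\qquad h_t(S)=\min_{s\le t}g_s(S). \]
In words, a set may be described using the lists of any stage, and pays a
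larger fixed charge for using a later one. Let $f_t$ be the repair of
$h_t$. Note that $f_t$ depends only on the first $t$ lists and offsets.

\begin{theorem}\label{thm:hard}
  For every $t\le T$, the following hold.
  \begin{enumerate}
  \item[(a)] $f_t$ is a valuation with values in $[0,1]$.
  \item[(b)] $f_t(R)=1$ for all but a $1/\log n$ fraction of the sets $R$
    of size $k$.
  \item[(c)] If $S$ is the $i$'th set of $\Q_t$, then
    $f_t(S)\le\sigma_t+(\log i+c)/N+2\sqrt\delta\,|S|$.
  \item[(d)] Suppose $t<T$, $|\Q_t|\le q$ where $q\ge1$, and
    $\sigma_{t+1}=\sigma_t+(1-\sigma_t)\theta$ where
    $\theta=\min\set{1,(\log q+c)/N}$. Then $f_u(S)=f_t(S)$ for all
    $S\in\Q_t$ and all $u\ge t$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) Let $w_s=(1-\sigma_s)/N$, so that $1/N=w_1\ge w_2\ge\dots\ge0$. Lemma
  \ref{lem:kolmogorov} gives $\Delta_aK_s(S)+E\ge0$, and hence
  $\Delta_ag_s(S)\ge-\delta$. For $s\le u$ it also gives
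  \[ \Delta_ag_u(S+b)\le w_u\bigl(\Delta_aK_s(S)+E\bigr)
     \le w_s\bigl(\Delta_aK_s(S)+E\bigr)\le\Delta_ag_s(S)+\delta. \]
  By Lemma \ref{lem:min}, $h_t$ is $\delta$-nearly submodular. It is
  nonnegative and $h_t(\emptyset)=\sigma_1=0$, so Lemma \ref{lem:repair}
  applies.

  (b) There are at least $(n/k)^k\ge2^N\log^3n$ sets of size $k$. By Fact
  \ref{fact:kolmogorov}(a), fewer than $T2^N$ of them have $K_s(R)<N$ for
  some $s$. This is at most a $1/\log n$ fraction. Let $R$ be any other
  $k$-set. If $k>m$ then $f_t(R)=1$ by definition. Otherwise $g_s(R)\ge1$
  for all $s$, and again $f_t(R)=1$.

  (c) If $|S|\le m$, use $f_t(S)\le g_t(S)+\psi(|S|)$ together with
  \eqref{eq:listed}. If $|S|>m$, the last term alone is at least $1$.

  (d) There is nothing to prove when $|S|>m$. Otherwise,
  \eqref{eq:listed} gives $\min\set{1,g_t(S)}\le\sigma_{t+1}$, while
  $g_s(S)\ge\sigma_s\ge\sigma_{t+1}$ for every $s>t$. Hence
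  $\min\set{1,h_u(S)}=\min\set{1,h_t(S)}$. The value of the repair at $S$
  depends only on this quantity and on $|S|$.
\end{proof}

The uncomputability of $C$ is harmless. We need only the existence of
$f_t$, which is a finite table of rational numbers.

\subsection{Oblivious Extensions Need Large Support}
A single list already settles the question about extensions. An
\emph{oblivious extension} assigns to each $x\in[0,1]^X$ a distribution
$D(x)$ with marginals $x$. It has \emph{ratio} $\alpha$ if
$\Ex_{S\sim D(x)}f(S)\ge\alpha f^+(x)$ for all $x$ and all valuations $f$.
The multilinear extension has ratio $1-1/e$ by Fact \ref{fact:gap}. Its
distribution at $x=\frac kn\one$ has entropy $O(k\log n)$. We show that,
for small $k$, a constant fraction of this entropy is unavoidable.

\begin{theorem}\label{thm:entropy}
  Let $1\le k\le\log n$, and let $D$ be any distribution on $2^X$ with
  marginals $x=\frac kn\one$ and Shannon entropy at most $H$. There is a
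  valuation $f$ with
  \[ f^+(x)\ge1-\frac1{\log n}\qquad\text{and}\qquad
     \Ex_{S\sim D}f(S)\le\frac{2H}{k\log n}+O(\eta). \]
\end{theorem}
\begin{proof}
  Let $\Q_1=(S_1,S_2,\dots)$ list the support of $D$ in order of
  decreasing probability, and let $f=f_1$. A uniformly random $k$-set has
  marginals $x$, so Theorem \ref{thm:hard}(b) gives the bound on $f^+(x)$.

  The probability $\pi_i$ of $S_i$ is at most $1/i$. Therefore
  $\sum_i\pi_i\log i\le\sum_i\pi_i\log(1/\pi_i)\le H$. Also
  $\Ex_{S\sim D}|S|=k$. Averaging Theorem \ref{thm:hard}(c), we get
  $\Ex_{S\sim D}f(S)\le(H+c)/N+2\sqrt\delta\,k$, and \eqref{eq:N}
  completes the proof.
\end{proof}

\begin{corollary}\label{cor:support}
  Let $H\ge\log n$. An oblivious extension whose distributions all have
  entropy at most $H$ has ratio
  $O\bigl((H\log\log n/\log^2n)^{1/3}\bigr)$. In particular, polynomial
  support gives ratio $O\bigl((\log\log n/\log n)^{1/3}\bigr)$, and a
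  constant ratio requires support $n^{\Omega(\log n/\log\log n)}$.
\end{corollary}
\begin{proof}
  We may assume $H\le\log^2n/\log\log n$. Apply Theorem \ref{thm:entropy}
  with $k=\lceil(H^2/(\log n\log\log n))^{1/3}\rceil$, which is at most
  $\log n$ and balances the two terms. For the last two claims, recall that
  entropy is at most the logarithm of the support size.
\end{proof}

It is obliviousness that forces the large support. For a known $f$, the
value $f^+(x)$ is the optimum of a linear program with $n+1$ equality
constraints, and is attained by a distribution on at most $n+1$ sets.

\section{Algorithmic Implications}
An algorithm is not oblivious, since it sees the values of one list before
choosing the next. Part (d) of Theorem \ref{thm:hard} allows an adversary
to keep up with it, at the cost of one increase in the offset per round.

\subsection{Deterministic Maximization Under a Cardinality Constraint}
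\begin{lemma}\label{lem:adversary}
  Let $1\le k\le\log n$, $0\le r\le\log n$, $q\ge1$, and
  $\theta=\min\set{1,(\log q+c)/N}$. Consider a deterministic
  $(r,q)$-algorithm that outputs a list of sets. There is a valuation $f$
  with values in $[0,1]$, equal to $1$ on all but a $1/\log n$ fraction of
  the $k$-sets, on which the output $S_1,S_2,\dots$ satisfies
  \[ f(S_i)\le1-(1-\theta)^r+\frac{\log i+c}N+2\sqrt\delta\,|S_i|
     \qquad\text{for all } i. \]
\end{lemma}
\begin{proof}
  Take $T=r+1$ and $\sigma_t=1-(1-\theta)^{t-1}$, with $\sigma_1=0$. These
  offsets satisfy $\sigma_{t+1}=\sigma_t+(1-\sigma_t)\theta$. We define
  the lists by running the algorithm. In round $t$, let $\Q_t$ be its
  queries, and answer them according to $f_t$. By Theorem
  \ref{thm:hard}(d), all answers given up to this point agree with the
  single valuation $f_t$. The algorithm is thus in a legal execution, and
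  its next round again has at most $q$ queries.

  After round $r$, let $\Q_{r+1}$ be the output, and let $f=f_{r+1}$. By
  Theorem \ref{thm:hard}(d) once more, every answer we gave agrees with
  $f$. As the algorithm is deterministic, its output on $f$ is
  $\Q_{r+1}$. Parts (a), (b) and (c) of the Theorem now give the claims.
\end{proof}

The offsets follow the same recurrence as the guarantee of the greedy
algorithm. This is why the resulting bound is exact.

\begin{theorem}\label{thm:main}
  Let $1\le p\le k\le\log n$ and $r\le\log n$. Every deterministic
  $(r,n^p)$-algorithm for maximizing a monotone submodular function over
  the sets of size at most $k$ has ratio at most
  \[ 1-\left(1-\frac pk\right)^r
     +O\left(\sqrt{\frac{k\log\log n}{\log n}}\right), \]
  where the implied constant is absolute. This holds even if all but a
  $1/\log n$ fraction of the $k$-sets are promised to be optimal. If $p$ is
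  an integer, $rp\le k$, and $k=o(\log n/\log\log n)$, then the best
  ratio is $1-(1-p/k)^r+o(1)$, and the $p$-step greedy algorithm attains
  it up to the $o(1)$ term.
\end{theorem}
\begin{proof}
  Apply Lemma \ref{lem:adversary} with $q=n^p$. The optimum is $1$, and
  the single output set has value at most $1-(1-\theta)^r+O(\eta)$. Put
  $\theta_0=p/k$. By \eqref{eq:N},
  \[ 0\le\theta-\theta_0\le\theta_0\cdot O(\log\log n/\log n). \]
  For $r\ge1$, the mean value theorem and the inequality
  $r\theta_0(1-\theta_0)^{r-1}\le1$ give
  \[ (1-\theta_0)^r-(1-\theta)^r\le r(1-\theta_0)^{r-1}(\theta-\theta_0)
     =O(\log\log n/\log n)=O(\eta). \]
  For $r=0$ the left side vanishes. This proves the upper bound on the
  ratio, and Fact \ref{fact:greedy} matches it.
\end{proof}

For example, suppose that $k\to\infty$ within this range and that each
round has $n^{1+o(1)}$ queries. Then reaching ratio $1-1/e-o(1)$ takes
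$(1-o(1))k$ rounds. Not even a constant fraction of the rounds of the
ordinary greedy algorithm can be saved.

\subsection{Welfare Maximization with Identical Players}
Here each of $P$ players has the same valuation $f$, and we seek disjoint
sets $S_1,\dots,S_P$ maximizing $\sum_if(S_i)$. Vondr\'ak \cite{vondrak}
observed that giving each element to a uniformly random player has ratio
$1-1/e$. Indeed, the expected welfare is $P\cdot F(\one/P)$, while the
optimum is at most $P\cdot f^+(\one/P)$. The right fractional solution is
thus known in advance, and all that remains is to round it. Without
randomness, this rounding needs an unbounded number of rounds of queries.

\begin{theorem}\label{thm:welfare}
  Fix $p\ge1$ and $\alpha>0$. A deterministic $(r,n^p)$-algorithm with
  ratio $\alpha$ for welfare maximization with $n$ elements and any number
  of identical players must have $r=\Omega(\log n/\log\log n)$.
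\end{theorem}
\begin{proof}
  We may assume $r\le\log n$. Let
  $k=\lfloor\kappa\log n/\log\log n\rfloor$ for a small constant
  $\kappa>0$, and let $P=\lfloor n/k\rfloor$. Take the valuation $f$ of
  Lemma \ref{lem:adversary}. Choosing $P$ disjoint $k$-sets uniformly at
  random shows that $OPT\ge P(1-1/\log n)$. The sets output by the
  algorithm have average size at most $n/P\le2k$. Their average value is
  therefore at most
  \[ r\theta+\frac{\log n+c}N+4\sqrt\delta\,k
     =O\left(\frac{p(r+1)}k\right)+O(\sqrt\kappa). \]
  Choose $\kappa$ so that the last term is at most $\alpha/2$. Ratio
  $\alpha$ then forces $r+1=\Omega(\alpha k/p)$.
\end{proof}

\subsection{Randomized Maximization Under a Cardinality Constraint}
We now show that the bound of Theorem \ref{thm:main} is caused by the lack
of randomness. The guarantee of $O(\log n)$ rounds from
\cite{brs,cq,en,fmz} does not show this, because $k<\log n$ in our range.
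We need an algorithm whose number of rounds does not depend on $n$.

\subsubsection{An algorithm with $O(\sqrt k)$ rounds}
We use the random sequences of \cite{kuw,brs_matroid}, but draw
polynomially many of them in each round and keep the luckiest. One round
then either adds $\sqrt k$ good elements, or shrinks the pool of good
elements by a factor of $n^{\Omega(1/\sqrt k)}$. At a given threshold,
neither can happen more than $O(\sqrt k)$ times.

Fix $\epsilon\in(0,1/2)$ and $\gamma\in(0,1]$, and put
\[ \ell=\lceil\sqrt k\,\rceil,\quad \beta=n^{-\gamma/\ell},\quad
   J=\lceil1/\epsilon\rceil,\quad I=\frac k\ell+1+J\left(\frac\ell\gamma+1\right),
   \quad M=\left\lceil n^\gamma\ln\frac I\epsilon\right\rceil. \]
Given a set $S$ and a threshold $\tau>0$, the \emph{pool} is
$Y=\set{a:\Delta_af(S)\ge\tau}$. For a sequence
$(a_1,\dots,a_\ell)\in Y^\ell$, let $A_i=\set{a_1,\dots,a_i}$ and
\[ Y_i=\set{a\in Y:\Delta_af(S\cup A_i)\ge\tau}. \]
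By submodularity, $Y_i$ is the pool of $S\cup A_i$. The prefix of length
$i$ is \emph{valid} if $a_j\in Y_{j-1}$ for all $j\le i$, in which case its
elements are distinct. It is \emph{useful} if it is valid and either
$i=\ell$ or $|Y_i|\le\beta|Y|$.

\begin{lemma}\label{lem:useful}
  If $Y\neq\emptyset$, a uniformly random sequence in $Y^\ell$ has a
  useful prefix with probability at least $n^{-\gamma}$.
\end{lemma}
\begin{proof}
  Reveal the elements one at a time, stopping at the first prefix that is
  useful or invalid. Suppose that the prefix of length $i$ is valid but
  not useful. Then $i<\ell$ and $|Y_i|>\beta|Y|$, so the next prefix is
  valid with probability greater than $\beta$. There are at most $\ell$
  steps, so we stop at a useful prefix with probability at least
  $\beta^\ell=n^{-\gamma}$.
\end{proof}

\begin{algorithm}[ht]
\caption{Randomized maximization in $O(\sqrt k)$ rounds.}
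\label{alg:lucky}
\begin{algorithmic}[1]
  \REQUIRE A value oracle for a valuation $f$, an integer $k$, and an
  estimate $v>0$ of $OPT$.
  \ENSURE A set $S$ of size at most $k$.
  \STATE $S:=\emptyset$
  \FOR{$j=1,\dots,J$}
  \STATE Let $\tau:=(1-\epsilon)^jv/k$, and compute the pool $Y$ in one round.
  \WHILE{$Y\ne\emptyset$}
  \STATE Draw $M$ independent uniform sequences from $Y^\ell$. In one
  round, compute $Y_0,\dots,Y_\ell$ for each of them.
  \STATE If no sequence has a useful prefix, declare failure and return $S$.
  \STATE Choose a useful prefix $(a_1,\dots,a_i)$. Add its elements to $S$
  in order, returning $S$ as soon as $|S|=k$.
  \STATE $Y:=Y_i$
  \ENDWHILE
  \ENDFOR
  \RETURN $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:randomized}
  For all $n$ and $k$, there is a randomized algorithm with ratio
  $1-1/e-2\epsilon$ that uses $O(\sqrt k/(\epsilon\gamma))$ rounds, each
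  of $n^{1+\gamma}\cdot\mathrm{poly}(k,1/\epsilon,1/\gamma)$ queries.
\end{theorem}
\begin{proof}
  In one round we find the largest singleton value $v_0$. We have
  $v_0\le OPT\le kv_0$, and may assume $v_0>0$. We run Algorithm
  \ref{alg:lucky} in parallel for each $v=(1+\epsilon)^iv_0$ with
  $v_0\le v\le(1+\epsilon)kv_0$, and use a final round to select the best
  result.

  First we count the iterations of the while loop in one run. At most
  $k/\ell$ of them add $\ell$ elements. Every other iteration, except
  possibly the last, multiplies $|Y|$ by at most $\beta$. The pool never
  grows while $j$ is fixed, so this happens at most $\ell/\gamma+1$ times
  for each $j$. Hence there are at most $I$ iterations, each making at most
  $M(\ell+1)(n+1)$ queries. This gives the stated bounds on rounds and
  queries. By Lemma \ref{lem:useful}, an iteration fails with probability
  at most $\exp(-Mn^{-\gamma})\le\epsilon/I$. So a run fails with
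  probability at most $\epsilon$.

  Now consider a run with $OPT\le v\le(1+\epsilon)OPT$ that does not fail,
  and write $\tau_j=(1-\epsilon)^jv/k$. Once phase $j$ is complete, every
  marginal value is below $\tau_j$. By submodularity and monotonicity,
  from then on
  \begin{equation}\label{eq:gap}
    OPT-f(S)\le k\tau_j.
  \end{equation}
  Inequality \eqref{eq:gap} also holds for $j=0$, since $v\ge OPT$. If all
  $J$ phases are completed, then $k\tau_J\le v/e$, and so
  $f(S)\ge(1-1/e-\epsilon)OPT$. Otherwise $k$ elements were added. An
  element added in phase $j$ gains at least
  $\tau_j=(1-\epsilon)\tau_{j-1}$, which by \eqref{eq:gap} is at least a
  $(1-\epsilon)/k$ fraction of the current gap. Therefore
  \[ f(S)\ge\bigl(1-e^{-(1-\epsilon)}\bigr)OPT\ge(1-1/e-\epsilon)OPT. \]
  The probability of failure costs at most a further $\epsilon$ in the
  ratio.
\end{proof}

\subsubsection{The gap is exactly quadratic}
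For completeness, we show that $\sqrt k$ cannot be improved. The argument
adapts the hidden layers of Balkanski and Singer \cite{bs} to small $k$.

\begin{prop}\label{prop:randomized_lower}
  Fix $p\ge1$ and $\epsilon\in(0,1)$. If $k\le\log n$ and $r\le\sqrt k$,
  then every randomized $(r,n^p)$-algorithm has ratio at most
  $O(p(r+1)^2/k)+\epsilon+o(1)$.
\end{prop}
\begin{proof}
  Put $L=r+1$, $\mu=n^{-1/(2L)}$, and $B=\lceil4(p+1)L\rceil$. Let
  $X_0=X$. For $1\le t\le L$, obtain $X_t$ by keeping each element of
  $X_{t-1}$ independently with probability $\mu$. Define
  \[ \phi_t(S)=\min\set{1,\ \frac1k\Bigl(\epsilon|S|
     +\min_{0\le i\le t}\bigl(iB+|S\cap X_i|\bigr)\Bigr)}. \]
  The inner minimum is a valuation, by Lemma \ref{lem:min} with
  $\delta=0$ and $m=n$. Adding a modular term and truncating shows that
  $\phi_t$ is a valuation too. The input is $\phi_L$. Since $|X_L|$ is
  binomial with mean $\sqrt n$, with probability $1-o(1)$ we have
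  $|X_L|\ge k$, and then $OPT=1$.

  Regard the output as the only query of round $L$. Call round $t$
  \emph{bad} if one of its queries $Q$ has $|Q|\le k/\epsilon$ and
  $|Q\cap X_t|\ge B$. If round $t$ is not bad, then $\phi_L$ and $\phi_t$
  agree on its queries. Indeed, larger sets have value $1$ under both, and
  for the others the term $i=t$ is less than $(t+1)B$, hence less than
  every later term.

  It follows by induction that the coins of the algorithm and
  $X_1,\dots,X_{t-1}$ determine whether a round before $t$ is bad and, if
  none is, the queries of round $t$. For large $n$ we have
  $k/\epsilon\le n^{1/(4L)}$. So each of these queries makes round $t$ bad
  with conditional probability at most
  \[ (k\mu/\epsilon)^B\le n^{-B/(4L)}\le n^{-p-1}. \]
  With probability at least $1-L/n$, no round is bad. The output then has
  value at most $\epsilon+(L+1)B/k$. Comparing the expected output value
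  with the expected optimum completes the proof.
\end{proof}

\begin{theorem}\label{thm:separation}
  Fix $p>1$ and $0<\alpha<1-1/e$. There are constants $k_0,\kappa>0$ such
  that, for $k_0\le k\le\kappa\log n/\log\log n$, the least number of rounds
  of $n^p$ queries that suffices for ratio $\alpha$ is $\Theta(k)$ for
  deterministic algorithms and $\Theta(\sqrt k)$ for randomized algorithms.
\end{theorem}
\begin{proof}
  Choose $\kappa$ so that the error term in Theorem \ref{thm:main} is at
  most $\alpha/2$. Since $1-(1-p/k)^r\le rp/k$, a deterministic algorithm
  needs $r\ge\alpha k/(2p)$. The greedy algorithm uses $k$ rounds. For
  randomized algorithms, the upper bound is Theorem \ref{thm:randomized}
  with $2\epsilon=1-1/e-\alpha$ and $\gamma=\min\set{1,(p-1)/2}$. The lower
  bound is Proposition \ref{prop:randomized_lower} with
  $\epsilon=\alpha/2$.
\end{proof}

\paragraph{Conclusion}
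On small sets, description length can be made exactly submodular, and can
be updated consistently as more sets acquire short descriptions. A
valuation can therefore reward a set simply for being random. This forces
oblivious extensions for maximization to have superpolynomial support, and
for small $k$ it holds every deterministic algorithm to the pace of the
greedy algorithm. The method stops at $k\approx\log n/\log\log n$, where
the correction in Lemma \ref{lem:repair} becomes as large as the optimum.
The deterministic round complexity for larger $k$ is not determined here.

\end{document}
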